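# The Worst Case of the Lehmer Heuristics for Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lehmer heuristic SS-$s$ fills one bin at a time, each time maximizing the sum of the $s$-th powers of the item weights. It is the subset-sum heuristic at $s=1$, and on every instance it becomes first fit decreasing as $s$ grows. We show that its worst case does not follow this limit. For every real $s\ge2$ the asymptotic ratio of SS-$s$ is exactly $5/4$, whereas that of first fit decreasing is $11/9$. The upper bound holds against the linear relaxation, with an additive constant independent of $s$. Below the order $1.7095\ldots$ the ratio is at least $4/3$. The order needed to recover the guarantee of first fit decreasing is linear in the capacity.

## 1 Introduction

In bin packing, items of given weights must be distributed over as few bins of equal capacity as possible. Two greedy rules for it have been studied since the early 1970s. First fit decreasing (FFD) gives priority to heavy items and has asymptotic ratio $11/9$ [10, 11]. The subset-sum heuristic makes each bin as full as it can. Graham [9] showed that its ratio is at least $\sum_{k\ge1}1/(2^k-1)\approx1.6067$, Caprara and Pferschy [3] bounded it by about $1.621$, and Epstein, Kleiman and Mestre [6] proved that Graham's value is exact. For two hybrids that place heavy items first and complete the bins by subset sums, Caprara and Pferschy [4] obtained the bound $13/9$.

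Ataei [1] recently joined the two rules by a continuous family derived from the Lehmer transform. The member SS-$s$ repeatedly packs a bin that maximizes the sum of the $s$-th powers of its weights. He proves that it produces the bins of FFD once $s>(c+1)\ln D$, for $D$ items with integer weights and capacity $c$, and he tests the orders $1.5$ and $2$ in an exact solver. The family invites a question that is not raised there: how does the worst-case ratio $R(s)$ travel from $1.6067$ to $11/9$, and can an intermediate order beat both ends?

We prove that it never arrives:

$$R(s)=\tfrac54\qquad\text{for every real }s\ge2 .$$

No finite order has a ratio below $5/4$. Squaring the profits in the subset-sum heuristic thus lowers its ratio from $1.6067$ to $1.25$, and higher powers gain nothing more. The order $1.5$ has ratio at least $4/3$. We also show that $s\ge\max(2,c/2)$ already gives FFD, and that this is optimal up to a constant factor. We do not determine $R(s)$ for $1<s<2$.

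The reason for the gap is that a fixed power is almost linear on a short interval. Among weights close to one third of the capacity, SS-$s$ behaves like the subset-sum heuristic and spends two light items on a bin where one would do. The same effect is the obstacle to the upper bound. A tiny item can make the heuristic prefer the lighter of two nearly equal items. So items are not packed in decreasing order, and small items cannot be deleted without changing the rest of the run, although the analyses of FFD depend on both facts. We work instead with exchange inequalities, and build from each run a dual solution that prices almost every bin at $4/5$ or more.

Some of the tools are old. Weighting arguments, and lower bounds with perturbations on geometric scales, go back to Johnson et al. [11]. Our ranks are variants of the dual-feasible functions of Fekete and Schepers [7]. Powers slightly above one appear as knapsack profits in the heuristics of Belov and Scheithauer [2]. Johnson [10] proved an upper bound of $5/4$ for any-fit rules applied to a sorted list, but SS-$s$ is not such a rule. For fixed $s>1$, the best earlier bound we know is the $1.7$ that Dósa and Epstein [5] prove for arbitrary positive profits.

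Section 2 sets up the exchange inequalities, and Section 3 gives the lower bounds. Section 4 describes the bins of a run, and Section 5 constructs the dual solutions and proves the main theorem. Section 6 concludes. Three longer proofs are in Appendix A.

## 2 Lehmer Heuristics

This section fixes notation and shows how comparisons at an order $s\ge2$ reduce to comparisons of squares.

Unless stated otherwise the capacity is $1$. We identify an item with its weight, though different items may have equal weights. A set $A$ of items has load $\ell(A)=\sum_{a\in A}a$ and power sum $Z_A(s)=\sum_{a\in A}a^s$. It is a *pattern* if $\ell(A)\le1$. The optimum is $z^*$, and $z_{\rm LP}\le z^*$ is the value of the relaxation of Gilmore and Gomory [8]. By weak duality, if nonnegative item prices sum to at most $1$ on every pattern, then their total is at most $z_{\rm LP}$.

A *run* of SS-$s$ is a sequence of bins, each of which maximizes $Z(s)$ over the patterns of the items still unpacked. Ties are broken arbitrarily. The ratio $R(s)$ is the upper limit, as $z^*\to\infty$, of the largest number of bins in a run divided by $z^*$.

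For a bin $B$ of a run, $y_1\ge y_2\ge\cdots$ are its items, padded with zeros, and $\sigma=1-\ell(B)$ is its slack. Its *tail* is $B\setminus\{y_1,y_2\}$. An item is *later* than $B$ if it is packed after $B$. A set $Y$ of later items *can replace* $A\subseteq B$ if $(B\setminus A)\cup Y$ is a pattern.

**Lemma 1 (Exchange).** *If $Y$ can replace $A\subseteq B$, then $Z_A(s)\ge Z_Y(s)$. If moreover no item of $A$ exceeds an item of $Y$, then $Z_A(p)\ge Z_Y(p)$ for $1\le p\le s$. In particular, every later item exceeds $\sigma$, and none lies in $(a,a+\sigma]$ for $a\in B$.*

*Proof.* The first claim is the maximality of $B$. For the second, take $t>0$ with $\max A\le t\le\min Y$. Then

$$\sum_A(a/t)^p\ge\sum_A(a/t)^s\ge\sum_Y(y/t)^s\ge\sum_Y(y/t)^p .$$

The last claims are the cases $A=\emptyset$ and $A=\{a\}$. ∎

**Lemma 2 (Two-item rule).** *Let $s\ge2$, and suppose that the item $y$ can replace $A=\{a_1\ge a_2\ge\cdots\}\subseteq B$. Then $a_1\ge y/\sqrt2$. If $a_1<y$, then*

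$$\sigma<y-a_1,\qquad y^2\le a_1^2+a_2^2,\qquad y^s\le a_1^s+a_2^s .$$

*Proof.* We may assume $a_1<y$. Let $k$ be least with $\sigma+a_1+\dots+a_k\ge y$. By Lemma 1, $a_1^p+\dots+a_k^p\ge y^p$ for $p=2$ and $p=s$, so $k\ge2$. If $k\ge3$, then $a_k^2\le a_1a_2$ gives

$$a_1^2+\dots+a_k^2\le(a_1+\dots+a_{k-1})^2<y^2,$$

a contradiction. So $k=2$, and all claims follow. ∎

A first consequence removes the number of items from the threshold of [1].

**Proposition 3 (Threshold for FFD).** *If all weights are multiples of $1/c$ and $s\ge\max(2,c/2)$, then SS-$s$ produces the bins of FFD.*

*Proof.* Each bin of FFD arises by repeatedly adding the heaviest remaining item that fits. Suppose that the weights of $B$ first differ from those of this greedy bin at position $t$. Then a later item $y\ge y_t+1/c$ can replace $\{y_t,y_{t+1},\dots\}$. Lemma 2 gives $y_t>0$ and $y^s-y_t^s\le y_{t+1}^s$. But $y_{t+1}\le1/2$, so

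$$y^s-y_t^s>sy_t^{s-1}/c\ge y_t^{s-1}/2\ge y_{t+1}^s .\qquad∎$$

## 3 Hard Instances

This section gives the lower bounds. The first uses only weights close to one third of the capacity.

**Theorem 4 (Chain).** *Let $s\ge1$, and let $L\ge1$ and $M>3s\cdot25^L$ be integers. Take capacity $3M$ and, for $k=1,\dots,L$, two items of weight $M-5^k$ and four of weight $M+2\cdot5^{k-1}$. Then $z^*=2L$, and every run of SS-$s$ has at least $(5L-1)/2$ bins. Hence $R(s)\ge5/4$.*

*Proof.* No four items fit together, and the six items of index $k$ fit into two bins. So $z^*=2L$.

Write a weight as $M+e$ and call $e$ its offset. Since $s|e|/M<1/15$,

$$1+\frac{se}M\le\Bigl(1+\frac eM\Bigr)^s\le1+\frac{se}M+\frac{s^225^L}{M^2}.$$

In units of $M^s$, a full triple therefore has power sum at least $3$. Any other feasible triple has power sum at most $3-s/M+3s^225^L/M^2<3$, and smaller patterns also have less than $3$. The run thus packs full triples as long as one exists.

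The offsets of a full triple sum to zero. By parity two of them are negative, and $5^i+5^j=2\cdot5^k$ forces $i=j=k$. So the full triples are

$$\{M-5^k,\ M-5^k,\ M+2\cdot5^k\},\qquad 1\le k\le L-1,$$

and the run begins with one of each. There remain $3L+1$ items heavier than $M$, of which at most two share a bin. The total is at least $L-1+(3L+1)/2$. ∎

*Remark.* One instance serves all orders up to $s$, so taking the best of finitely many finite orders does not help. The proof also survives repeating all items equally often. With $L=10$ this gives arbitrarily large instances of ratio at least $49/40>11/9$ and capacity $O(s)$. Proposition 3 is therefore optimal up to a constant factor.

A standard two-weight example shows that small orders are worse.

**Proposition 5 (Small orders).** *If $1\le s<\log2/\log(3/2)=1.7095\ldots$, then $R(s)\ge4/3$.*

*Proof.* Choose $0<\varepsilon<1/6$ with $(1/2+\varepsilon)^s<2\cdot3^{-s}$. Take $3n$ items of weight $1/2+\varepsilon$ and $3n$ of weight $1/3$. Then $z^*=3n$. The run first packs the thirds into $n$ bins and then needs $3n$ more. ∎

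## 4 Structure of a Run

This section sorts the bins into four kinds and determines which can precede which. From here on we fix a run with $s\ge2$. *Almost all* means all but a number bounded by an absolute constant. We put $\eta=0.305$.

An item is *large* if it exceeds $1/2$, and *medium* if it lies in $(1/3,1/2]$. A bin with a large item is *large*; its *gap* is $g=1-y_1<1/2$ and its *filling* is $B\setminus\{y_1\}$. Any other bin is *double*, *single* or *low* according as it has two, one or no medium items. Bins that are not low are *high*.

**Lemma 6 (Later items).** *Let $B$ be a bin that is not large.*

(i) *Every later large item $H$ satisfies $H+y_1>1$. If $B$ is low, no large item is later.*

(ii) *Let $P,P'$ be two medium items. Suppose that $B$ is low and both are later, or that $B$ is single, $P=y_1$ and $P'$ is later. Then $P+P'+y_2>1$.*

(iii) *If some later item lies in $(y_2,1/2]$, then $\sigma<1/8$.*

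*Proof.* (i) Otherwise $H$ can replace $B\setminus\{y_1\}$, and Lemma 1 gives $H^2\le y_1(1-y_1)\le1/4$, which is false. If $B$ is low, a later large item thus exceeds $2/3$. It can replace all of $B$, although $Z_B(2)\le1/3$.

(ii) Suppose $P+P'+y_2\le1$. If $B$ is single, then $P'$ can replace the tail, so

$$P'^2\le y_2(1-y_1-y_2)\le(1-y_1)^2/4<1/9,$$

which is false. If $B$ is low, then $\{P,P'\}$ can replace $B\setminus\{y_2\}$, so $2/9<y_1^2+y_2(1-y_1-y_2)$. The right side is convex in $y_1\in[y_2,1/3]$. Its endpoint values $y_2(1-y_2)$ and $1/9+y_2(2/3-y_2)$ are at most $2/9$, a contradiction.

(iii) The later item can replace $B\setminus\{y_1\}$, so Lemma 2 gives $(y_2+\sigma)^2<y_2^2+y_3^2$. Hence $y_3^2>\sigma(2y_3+\sigma)$, that is, $y_3>(1+\sqrt2)\sigma$. Then $1\ge3y_3+\sigma>8\sigma$. ∎

The next three lemmas are proved in Appendix A. The first says that a low bin can precede many high bins only if its two largest items are close to $1/3$.

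**Lemma 7 (Late low bins).** *At most three high bins are later than a low bin with $y_2\le\eta$.*

The second limits the extent to which tiny items can stand in for a third item of substantial weight.

**Lemma 8 (Third items).**

(i) *Almost all single bins have $y_2>1/4$ and $y_3>1/5$.*

(ii) *If some low bin has second item $\mu>\eta$, then almost all double bins have $y_2>(1-\mu)/2$ or $y_3>1/5$.*

For the third, call a low bin a *triple* if it consists of exactly three items, all exceeding $1/4$. Let $\gamma_0\in[1/5,1/4)$ be the maximum of $1/5$ and the slacks of the triples. If $\gamma_0>1/5$, fix a triple $B^*$ of slack $\gamma_0$ and let $q$ be its smallest item. Then

$$1/4<q\le(1-\gamma_0)/3<4/15 .$$

The second item of $B^*$ is less than $(4/5-1/4)/2<\eta$, so Lemma 7 applies to $B^*$.

**Lemma 9 (Low bins).** *Almost all low bins have $\sigma\le\gamma_0$, are triples or have at least four items, and satisfy one of these conditions:*

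(a) *three items exceed $1/4$;*

(b) *some item exceeds $1/4$, and $\sigma\le1/12$;*

(c) *the load is at least $4\gamma_0$.*

## 5 Dual Certificates

This section turns the structure of the run into a dual solution. The price of an item combines its weight with an integer rank whose thresholds are read off the run.

A *ranking of height $m$* gives each item a nonnegative integer rank, depending only on its weight, so that every pattern has total rank at most $m$. We write $K$ for the total rank of a bin.

It suffices to rank the items that are not large and to check the patterns made of them. Let $\kappa(g)$ be the greatest total rank of a set of load at most $g<1/2$. Giving the large item $1-g$ the rank $m-\kappa(g)$ then completes the ranking. We use this completion unless ranks are given for all items.

Call the run *certified* if, for some ranking, almost all bins satisfy $K\ge4m/5$, or almost all bins satisfy

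$$\sigma\le\tfrac15+\lambda\bigl(K-\tfrac45m\bigr)\tag{1}$$

for one $\lambda\ge0$.

**Lemma 10 (Certificate).** *A certified run has at most $\frac54z_{\rm LP}+O(1)$ bins.*

*Proof.* Price an item $y$ of rank $k$ at $k/m$ in the first case, and at $(y+\lambda k)/(1+\lambda m)$ in the second. Every pattern costs at most $1$, and almost all bins of the run cost at least $4/5$. ∎

For a parameter $\gamma\ge1/5$ we use three instances of (1). The table gives the slack they allow, which is nondecreasing in $K$.

| $m$ | $\lambda$ | allowed slack |
|---|---|---|
| $7$ | $(5\gamma-1)/2$ | $\gamma,\ \frac{1-3\gamma}2,\ 1-4\gamma$ at $K=6,5,4$ |
| $2$ | $(5\gamma-1)/2$ | $\gamma,\ \frac{1-3\gamma}2,\ 1-4\gamma$ at $K=2,1,0$ |
| $3$ | $(5\gamma-1)/3$ | $\gamma,\ \frac{1-2\gamma}3,\ \frac{2-7\gamma}3,\ 1-4\gamma$ at $K=3,2,1,0$ |

By Lemma 1, only the last low bin can consist of one item. Let $\mu$ be the smallest second item among the low bins with at least two items, and put $\mu=\infty$ if there is no such bin. We certify the run in four ranges of $\mu$.

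**Proposition 11 (No low bins).** *If $\mu=\infty$, the run is certified.*

*Proof.* At most one bin is low. If no bin is single or double, give rank $1$ to the large items and rank $0$ to the rest, with $m=1$.

Otherwise let $x>1/3$ be the least $y_1$ of a single or double bin, and put $\theta=\max(1/5,x/2)$. Call a large bin *bare* if $y_2\le\theta$. If a large bin has gap at least $x$, then $x$ is later by Lemma 6(i), and Lemma 2 gives $y_2\ge x/\sqrt2>\theta$. So the maximum $h$ of $1/3$ and the gaps of the bare bins satisfies $h<x\le2\theta$.

Give rank $1$ to $(\theta,h]$, rank $2$ to $(h,1/2]$ and rank $0$ to smaller items. A pattern has at most four items of positive rank. If two have rank $2$, there is room for only one more, of rank $1$. So we may take $m=5$. Also $\kappa(g)\le2$, and $\kappa(g)\le1$ for $g\le h$. We show that almost all bins have $K\ge4$.

*Large bins.* If $g\le h$, the large item has rank at least $4$. If $g>h$, the bin is not bare, so $K\ge3+1$.

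*Single bins.* It suffices to show $y_3>\theta$. For $\theta=1/5$ this is Lemma 8(i). Otherwise $x>2/5$. In every single bin but the last, a later medium item of weight at least $x$ can replace $B\setminus\{y_1\}$. Lemma 2 gives $y_3^2\ge x^2-1/9>x^2/4$.

*Double bins.* Suppose that $B$ has $y_2\le h$ and that a later double bin has largest item $P\ge x$. Put $d=1-y_1-y_2<1/3$. Lemma 1 gives $P^2\le y_2^2+d^2<2y_2^2$. Together with $y_2>1/3$, this yields $y_2>\sqrt2\,\theta$.

Since $h\ge y_2>1/3$, some bare bin has large item $H=1-h$. If $y_2$ were later than that bin, it could replace the filling, against Lemma 2. So $H$ is later than $B$ and can replace $B\setminus\{y_2\}$, whence $H^2\le y_1^2+d^2$. Now

$$1<H+P\le y_1+\frac{d^2}{2y_1}+y_2+\frac{d^2}{2y_2}\le1-d+3d^2\le1,$$

a contradiction. So every double bin but the last has $K\ge4$. ∎

**Proposition 12 (Upper range).** *If $\eta<\mu\le1/3$, the run is certified.*

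*Proof.* Put $x=(1-\mu)/2\ge1/3$. Give rank $2$ to $(1/5,\mu)$, rank $3$ to $[\mu,x]$, rank $4$ to $(x,1/2]$ and rank $0$ to smaller items.

A pattern has at most four items of positive rank. If it has four, at most one reaches $\mu$, because $2\mu+2/5>1$. Two items of rank $4$ leave room less than $\mu$. So we may take $m=10$. Since $\mu+1/5>1/2$, we have $\kappa(g)\le4$, and $\kappa(g)\le2$ for $g<\mu$. We show that almost all bins have $K\ge8$.

*Large bins.* The claim is clear if $g<\mu$. Otherwise $\mu$, which is later by Lemma 6(i), can replace the filling. So $y_2\ge\mu/\sqrt2>1/5$ and $K\ge6+2$.

*Low bins.* Those with at least two items have $y_2\ge\mu$. In all but the last of them, a later item in $[\mu,1/3]$ can replace the tail. So $y_3>1/5$ by Lemma 2.

*Double bins.* Lemma 8(ii) gives $K\ge4+4$ or $K\ge3+3+2$.

*Single bins.* By Lemma 8(i) we may assume $y_3>1/5$. Then $K\ge8$ unless $y_1\le x$ and $y_2<\mu$. Two such bins would contradict Lemma 6(ii). ∎

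The two remaining ranges share a ranking. For $1/4\le\zeta\le\eta$ put $x=(1-\zeta)/2$. An item $y\le1/2$ receives the first rank in this list that applies:

- rank $3$ if $y>x$;
- rank $2$ if $y\ge\zeta$ and $y>1/4$;
- rank $1$ if $y>\zeta/2$;
- rank $0$ otherwise.

**Lemma 13 (Height seven).** *These ranks have three properties.*

(i) *They give a ranking of height $7$ with $\kappa(g)\le3$. If $\kappa(g)\ge2$ then $g\ge\zeta$, and if $\kappa(g)=3$ then $g>x$.*

(ii) *If an item of rank $2$ can replace $A\subseteq B$, then $A$ has rank at least $2$, or $A$ has rank $1$ and $\sigma\le(1-3\zeta)/2$.*

(iii) *Among the bins whose items have ranks $3,2,0,0,\dots$, all but the last have $\sigma\le(1-3\zeta)/2$.*

*Proof.* (i) An item of rank $k\in\{1,2\}$ weighs at least $k\zeta/2$ and more than $k/8$. Such items alone therefore have total rank at most $7$ in a bin and at most $3$ in a gap. One item of rank $3$ leaves room less than $(1+\zeta)/2\le5\zeta/2$ in a bin, and less than $\zeta/2$ in a gap. Two leave room less than $\zeta$ in a bin. This proves the upper bounds. The bounds on $g$ follow from the same weights and $3\zeta/2\ge x$.

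(ii) If $A$ has rank at most $1$, its items are smaller than the later item $y\ge\zeta$, and $a_2\le\zeta/2$. Lemma 2 gives $a_1>\zeta/2$ and

$$\sigma<y-\sqrt{y^2-\zeta^2/4}\le\Bigl(1-\frac{\sqrt3}2\Bigr)\zeta\le\frac{1-3\zeta}2 .$$

The last inequality holds because $\eta<1/(5-\sqrt3)$.

(iii) A later item of rank $3$ can replace $B\setminus\{y_1\}$, whose second item is at most $\zeta/2$. The same estimate applies. ∎

**Proposition 14 (Middle range).** *If $1/4<\mu\le\eta$, the run is certified.*

*Proof.* Use height $7$ with $\zeta=\gamma=\mu$. By Lemma 7 we may restrict attention to high bins that precede the item $\mu$, and these have $\sigma<\mu$. By Lemma 9, almost all low bins also have $\sigma<\mu$. It remains to show that almost all bins are *good*, meaning that $K\ge6$, or $K=5$ and $\sigma\le(1-3\mu)/2$.

*Large bins.* If $\kappa(g)\le1$, then $K\ge6$. Otherwise $\mu$ can replace the filling, and Lemma 13(ii) applies.

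*Low bins.* Almost all have two items of rank $2$ and a later item in $[\mu,1/3]$. That item can replace the tail, and Lemma 13(ii) applies.

*Single and double bins with $y_2\ge\mu$.* If $y_1\le x$, then $\mu$ can replace the tail, and Lemma 13(ii) applies. If $y_1>x$, then $K\ge6$ or Lemma 13(iii) applies.

*Single bins with $y_2<\mu$.* By Lemmas 6(ii) and 8(i), almost all have $y_1>x$ and $y_3>1/5$. So $K\ge5$, and equality means that the ranks are $3,1,1,0,\dots$. If $y_1+y_3+\mu\le1$, apply Lemma 13(ii) to $B\setminus\{y_1,y_3\}$. Otherwise

$$\sigma\le1-y_1-2y_3<y_1+2\mu-1 .$$

Lemma 2, applied to the first single bin with $y_2<\mu$, shows that every medium item later than that bin is below $\sqrt2\,\mu$. For the subsequent bins, therefore,

$$\sigma<(2+\sqrt2)\mu-1\le\frac{1-3\mu}2,$$

because $\eta<3/(7+2\sqrt2)=0.3052\ldots$. ∎

**Proposition 15 (Lower range).** *If $\mu\le1/4$, the run is certified.*

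*Proof.* Call a low bin *deep* if $0<y_2\le1/4$. Let $\nu$ be the smallest item in a deep bin, and put $\gamma=\max(\gamma_0,\nu)\le1/4$. Note that $(1-3\gamma)/2\ge1/8$.

By Lemma 7, almost all high bins precede every deep bin, and also $B^*$ if it is defined. We check only these high bins. They have $\sigma<\nu$. By Lemma 9, almost all bins then have $\sigma\le\gamma$. If $\gamma=1/5$, this is (1) with $\lambda=0$. Assume $\gamma>1/5$.

**Case 1: $\nu\le1/6$.** Here $\gamma=\gamma_0$. Give every item $y$ the rank $\lceil4y\rceil-1$, a ranking of height $3$. By Lemma 8(i), almost all high bins have $K\ge2$, and their slack is below $1/6\le(1-2\gamma)/3$. For low bins, conditions (a), (b) and (c) of Lemma 9 meet the allowances at $K=3$, $1$ and $0$ respectively, since $1/12\le(2-7\gamma)/3$.

In the other two cases $\nu>1/6$. Take the ranking of height $7$ with $\zeta=1/4$. Call a large bin *loose* if $g>3/8$, its filling has rank $1$, and $\sigma>1/8$.

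**Case 2: $\nu>1/6$ and no bin is loose.** We verify (1) for this ranking.

*Low bins.* Among those with $y_2>1/4$, all but the last have a later item in $(1/4,1/3]$, which can replace the tail. Lemma 13(ii) settles them. By Lemma 9, almost all other low bins are deep and have at least four items, so $K\ge4$ and the load is at least $4\nu$. Under (b) they have $K\ge5$ and $\sigma\le1/12$. Under (c) they have $\sigma\le1-4\gamma$.

For the high bins we need an item $n\in(\sqrt2/8,1/4]$ in a deep bin. If $\nu>1/5$, take $n=\nu$. Otherwise $\gamma_0>1/5\ge\nu$, so the bin of $\nu$ precedes $B^*$ by Lemma 1. Then $q$ can replace all items of weight at most $1/4$ in that bin, and one of them is at least $q/\sqrt2$. Take it as $n$. By Lemma 2, any set that $n$ can replace has positive rank.

*Large bins.* If $\kappa(g)\le1$, then $K\ge6$. Otherwise $n$ can replace the filling, so $K\ge5$. If $K=5$, then $g>3/8$ and the filling has rank $1$. As the bin is not loose, $\sigma\le1/8$.

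*Single and double bins.* By Lemma 8(i) we may assume $y_2>1/4$. If $y_1\le3/8$, then $n$ can replace the tail. Hence $K\ge5$ always, and equality means ranks $3,2,0,\dots$ or $2,2,1,0,\dots$. Lemma 13(iii) covers the first kind. Lemma 6(iii) covers every single bin but the last.

There remain double bins with ranks $2,2,1,0,\dots$. If $y_3\ge\gamma$, then $\sigma<1/3-\gamma\le(1-3\gamma)/2$. Suppose $y_3<\gamma$. Put $v=\nu$ if $\gamma=\nu$, and $v=q$ otherwise. This is a later item in $[\gamma,(1-\gamma)/3]$, so Lemma 1 gives

$$\sigma<v-y_3<\frac{1-\gamma}3-\frac18\le\frac{1-3\gamma}2 .$$

**Case 3: $\nu>1/6$ and some bin is loose.** By Lemma 13(ii), no item in $(1/4,3/8]$ is later than the loose bin. By Lemma 6(i), every bin with $y_1\le3/8$ is later than it. So no bin has $y_1\in(1/4,3/8]$. In particular there are no triples, and $\gamma=\nu$. By Lemma 9, almost all low bins are deep and have at least four items, so they have $\sigma\le1-4\gamma$.

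Let $h>3/8$ be the greatest gap of a large bin with $\sigma>1/8$. The filling of that bin has load below $3/8$. By Lemma 1 with $p=1$, no item in $(3/8,h]$ is later than it. By Lemma 6(i), no bin has $y_1\in(3/8,h]$. Thus every single or double bin has $y_1>h$.

Now give rank $1$ to $(h,1/2]$ and rank $0$ to smaller items, a ranking of height $2$. The low bins above meet the allowance at $K=0$. Every high bin has $K\ge1$, and those with $K=2$ meet the allowance $\gamma$. A large bin with $K=1$ has $g>h$, hence $\sigma\le1/8$. A single or double bin with $K=1$ has $y_2\le h$. By Lemma 6(iii), all but the last of these have $\sigma<1/8$. ∎

The four ranges exhaust all runs, which gives the main result.

**Theorem 16 (Exact ratio).** *There is an absolute constant $C$ such that, for every real $s\ge2$, every run of SS-$s$ has at most $\frac54z_{\rm LP}+C$ bins. Consequently $R(s)=5/4$ for every real $s\ge2$.*

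*Proof.* Propositions 11, 12, 14 and 15 certify every run, with a number of exceptional bins that depends neither on the instance nor on $s$. Lemma 10 gives the upper bound, and Theorem 4 gives the lower bound. ∎

The theorem also has a game-theoretic form. Let each item $y$ be a player who chooses a bin $B$ and pays $y^s/Z_B(s)$. A packing is a *strong equilibrium* if no coalition can move so that all its members pay less. Dósa and Epstein [5, Proposition 2.5] show that, when costs are shared in proportion to any positive profits, the strong equilibria are exactly the packings obtained by repeatedly choosing a pattern of greatest profit. Here these are the runs of SS-$s$. Since Theorem 4 holds for every run, we obtain the following.

**Corollary 17 (Strong equilibria).** *For $s\ge2$, the asymptotic strong price of anarchy and strong price of stability of this game both equal $5/4$.*

## 6 Conclusion

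The Lehmer heuristics converge to first fit decreasing on each instance, but their worst-case ratio stops at $5/4$ and has reached that value by order two. The remaining step to $11/9$ requires an order proportional to the capacity.

One open problem is the shape of $R$ on $(1,2)$. Proposition 5 and Theorem 16 show that the range on which $R$ stays at $5/4$ begins between $1.7095\ldots$ and $2$. They do not locate its beginning, and they give only a lower bound at the order $1.5$.

Another concerns the variants in [1] that force the heaviest remaining item into each bin. The proof of Lemma 8 exchanges that item for lighter ones, so Theorem 16 does not cover them.

## Appendix A Proofs

**Proof of Lemma 7.** No large item is later than the low bin $B$, by Lemma 6(i). Suppose that four medium items $P_0\le P\le P'\le P_1$ are later. Put $r=1-y_1-y_2>0.36$.

Lemma 6(ii), applied to $P_0$ and $P$, gives $P>(1-y_2)/2$. The squares of the tail sum to at most

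$$y_2(1-2y_2)\le(1-y_2)^2/4<P^2 .$$

So $P$ cannot replace the tail, which means $P>r$.

The pair $\{P',P_1\}$ can replace $B$. Since $y_1\le1/3$ and all other items are at most $\eta$, convexity gives

$$2P'^2\le Z_B(2)\le\tfrac19+2\eta^2+\bigl(\tfrac23-2\eta\bigr)^2<0.301 .$$

Hence $P'<0.39=1-2\eta$.

If $P+P'+y_3\le1$, then $\{P,P'\}$ can replace $B\setminus\{y_3\}$, and

$$2r^2<y_1^2+y_2^2+y_3(r-y_3)<0.205+r^2/4 .$$

This is false for $r>0.36$. So $y_3>1-2P'$, and $y_4\le r-y_3<3P'-1$.

Finally, $P'$ can replace $B\setminus\{y_2,y_3\}$. Lemma 2 gives $P'^2\le y_1^2+y_4^2<1/9+(3P'-1)^2$. As $P'>1/3$, this means $P'>5/12$, contradicting $P'<0.39$. ∎

**Proof of Lemma 8.** Both parts rest on one claim.

*Claim.* Let $C_1,\dots,C_n$ be bins that are not large, in the order of the run. Suppose that, for some $h$, the two largest items of each $C_i$ satisfy $p_i>h\ge q_i$, and that all its other items are at most $1/5$. Suppose also that for each $i\le n-2$ there is an item $w_i\in(\eta,1/3]$, later than $C_i$ and different from the item $q_{i+1}$, with

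$$q_i+q_{i+1}+w_i\le1<p_i+q_i+w_i .\tag{2}$$

Then $n$ is bounded by an absolute constant.

To prove it, put $u_i=(5q_i)^s$. For $i<n$ the item $p_{i+1}$ can replace $C_i\setminus\{p_i\}$, so Lemma 2 gives

$$(5h)^s<(5p_{i+1})^s\le u_i+1 .\tag{3}$$

Hence $u_1,\dots,u_{n-1}$ lie in $((5h)^s-1,(5h)^s]$.

Let $2\le i\le n-2$, and put $\omega=5w_i\in(1.525,5/3]$. By (2), the tail of $C_i$ has load below $w_i$. By convexity its power sum is at most $5^{-s}(1+(\omega-1)^s)$. Also by (2), the pair $\{q_{i+1},w_i\}$ can replace $C_i\setminus\{q_i\}$. Lemma 1 and (3) now give

$$u_{i-1}-u_{i+1}\ge\omega^s-(\omega-1)^s-2\ge\omega^2-(\omega-1)^2-2>\tfrac1{20}.$$

So the sequence $u_1,u_3,u_5,\dots$ makes fewer than twenty such steps, which proves the claim.

(i) At most two single bins have both $y_2\le0.29$ and $y_2^2+y_3^2\le1/8$. Indeed, by Lemma 2 every medium item later than the first of them is at most $\sqrt{1/8}$. Since $2\sqrt{1/8}+0.29<1$, a second and a third would contradict Lemma 6(ii). In particular, at most two single bins have $y_2\le1/4$.

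List the single bins with $y_3\le1/5$, and write $p_i,q_i$ for their two largest items. By the previous paragraph, at most two have $q_i\le\sqrt2/5$. Discard them. For $i<j$, Lemma 2 shows that $q_j$ cannot replace the tail of the $i$-th bin, so

$$p_i+q_i+q_j>1 .$$

Discard the first remaining bin. Lemma 2, applied to it, gives $p_i\le\sqrt{1/9+1/25}<0.39$ for all the others. Hence $q_i+q_j>0.61=2\eta$ for $i<j$, and at most one $q_i$ is at most $\eta$. Discard that bin too. The claim applies to the rest, with $h=1/3$ and $w_i=q_{i+2}$.

(ii) Put $h=(1-\mu)/2$, and list the double bins $C_i$ with $q_i\le h$ and $y_3\le1/5$.

Suppose $p_i+q_i+\mu\le1$. Lemma 6(ii), applied to the bin of $\mu$, shows that $\mu$ is later than $C_i$. It can then replace the tail, so $\mu\le\sqrt2/5<\eta$, a contradiction. Hence $p_i+q_i+\mu>1$, and in particular $p_i>h$.

For $i<n$ we have $q_i+q_{i+1}+\mu\le1$. By Lemma 6(ii) again, the bin of $\mu$ does not precede $C_i$. The claim applies with $w_i=\mu$. ∎

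**Proof of Lemma 9.** A low bin with at most two items has slack at least $1/3$, so it is the last low bin.

If a low bin has exactly three items, then $y_3+\sigma\ge1/3$. By Lemma 1, all items of later low bins lie in $(\sigma,y_3]$. If the bin is not a triple, a later low bin with three items therefore has $y_3\le1/4\le\sigma$, and so is the last low bin. Thus at most two low bins with three items fail to be triples.

After the first bin with $\sigma>1/5$, all items exceed $1/5$. So at most one bin with four or more items has $\sigma>1/5$. This proves the first two assertions, and it proves (c) when $\gamma_0=1/5$.

Let $\gamma_0>1/5$, and let $B$ be a low bin with at least four items that fails (a). If $B$ is later than $B^*$, its items exceed $\gamma_0$ and (c) holds. So assume that $B$ precedes $B^*$.

If one or two items of $B$ exceed $1/4$, then $q$ can replace all the others. Lemma 2 gives $\sigma<(1-1/\sqrt2)\,q<1/12$, which is (b).

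Suppose that no item of $B$ exceeds $1/4$, and let $v=y_4+y_5+\cdots$. By Lemma 1, $B^*$ cannot replace $\{y_1,y_2,y_3\}$, so $v>\gamma_0$. If $y_3\ge\gamma_0$, then (c) follows. Otherwise $B^*$ can replace $B\setminus\{y_3\}$, and Lemma 1 gives

$$y_1^2+y_2^2+y_3v>3/16 .$$

Since $1/16-y_i^2\ge y_3(1/4-y_i)$ for $i=1,2$, it follows that

$$\ell(B)=y_1+y_2+y_3+v>\frac12+y_3+\frac1{16y_3}\ge1,$$

which is impossible. ∎
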